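# SPHERES AND PROJECTIVE SPACES AT THE SOLVABILITY THRESHOLD OF NONCONVEX EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study regularized equilibrium problems on compact uniformly $r$-prox-regular sets. The bifunctions are $\sigma$-strongly monotone, upper semicontinuous in the first variable, and $\gamma$-Lipschitz and uniformly regular in the second. If $\gamma\le\sigma r$, a solution exists for every large enough regularization parameter. We find all connected sets on which this bound is best possible. They are the odd-dimensional round spheres and Veronese real projective spaces of diameter $2r$, such as $SO(3)$ for $r=\sqrt2$. The proof rests on a rigidity theorem that assumes no smoothness: a compact connected uniformly $r$-prox-regular set of diameter at most $2r$ is contractible, a round sphere, or a Veronese projective space.

*Key words and phrases:* Equilibrium problem, Uniform prox-regularity, Positive reach, Veronese embedding.

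*2020 Mathematics Subject Classification.* Primary 49J53, 53C24; Secondary 47J20, 90C33.

## 1. INTRODUCTION

Equilibrium problems include minimization problems, variational inequalities and Nash games. When the feasible set is not convex, even the existence of a solution depends on the shape of the set.

Let $C$ be a closed subset of a Hilbert space $H$, and let $F$ be a bifunction with $F(x,x)=0$. For $\rho\ge0$, Bounkhel and Al-Senan [4] considered the problem

$$\text{(GEP)}\qquad \text{find }\bar x\in C\text{ with }\ F(\bar x,y)+\rho\|y-\bar x\|^2\ge0\quad\forall y\in C$$

and the proximal scheme

$$\text{(GSP)}\qquad \|x_{k+1}-x_k\|\le M\lambda_k,\qquad \frac{x_k-x_{k+1}}{\lambda_k}\in\partial^pF(x_{k+1},\cdot)(x_{k+1})+N_C(x_{k+1}),$$

where $M>0$ and $\inf\lambda_k>0$. Their set $C$ is ball compact and uniformly $r$-prox-regular. Their bifunction is $\sigma$-strongly monotone, upper semicontinuous in the first variable, and $\gamma$-Lipschitz and $\beta$-uniformly regular in the second. They prove that a subsequence of $\{x_k\}$ converges to a solution, provided that a solution exists and

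$$\frac{\gamma+M}{2r}+\beta\le\rho\le\frac\sigma2. \tag{1.1}$$

They also remark that $\{x_k\}$ is bounded exactly when a solution exists.

Any extension of these results must stop where (GEP) ceases to have solutions. We determine where this first happens, and on which sets. If $\gamma\le\sigma r$, then for any $\beta$ there is a solution with $\rho=\beta+\gamma/(2r)$. Our main theorem states that a connected set carries unsolvable problems with $\gamma/(\sigma r)$ arbitrarily close to $1$, and with $\beta$ unrestricted, if and only if it is an odd-dimensional round sphere or Veronese real projective space of diameter $2r$. The projective examples need the nonconvex bifunctions allowed in [4]. They do not occur at this threshold for variational inequalities.

The hypotheses on $F$ force $\operatorname{diam}C\le2\gamma/\sigma$, so the task is to understand sets of reach at least $r$ and diameter at most $2r$. Aamari et al. [1] showed that a compact noncontractible set of reach $r$ in $\mathbb R^d$ has diameter at least $r\sqrt{2(d+1)/d}$. The closest earlier result is due to Mendes [10]. He proved that the diameter of a *closed smooth submanifold* is at least twice its focal radius, and that equality leads to spheres and Veronese embeddings. He combines Schur's bow lemma with the classification of submanifolds with planar geodesics [8, 13], and we borrow that combination; see also Petrunin [11].

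A prox-regular set may have boundary, corners and parts of different dimensions, so its geodesics need not extend. Our new step is to prove that a connected noncontractible one of diameter $2r$ must be a smooth closed manifold. We obtain long geodesics from the topology of the path space, an idea going back to Morse and Serre [14], and then derive smoothness from a parallelogram law. We claim no novelty for the easier case $\operatorname{diam}C<2r$, which is close to the known curvature bounds for sets of positive reach [9]. The use of the Euler characteristic to obtain equilibria is also classical [2].

Section 2 collects definitions and known facts. In Section 3, Propositions 3.1 and 3.2 lead to the rigidity statement, Theorem 3.3. Propositions 3.4 and 3.5 relate unsolvable problems to vector fields, and Theorem 3.7 identifies the extremal sets.

## 2. PRELIMINARIES

Throughout, $H$ is a real Hilbert space, $0<r<\infty$, and $C\subset H$ is nonempty and closed, with distance function $d_C$. A vector $\xi$ belongs to the proximal subdifferential $\partial^pf(x)$ if, for some $K$ and all $y$ near $x$,
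$$\langle\xi,y-x\rangle\le f(y)-f(x)+K\|y-x\|^2.$$
The proximal normal cone $N_C(x)$ is the proximal subdifferential of the indicator function of $C$.

**Definition 2.1.** The set $C$ is *uniformly $r$-prox-regular* if

$$\langle\nu,y-x\rangle\le\frac{\|\nu\|}{2r}\|y-x\|^2\qquad\forall x,y\in C,\ \forall\nu\in N_C(x). \tag{2.1}$$

In $\mathbb R^d$ this is equivalent to having reach at least $r$ [6, 12]. The following facts are well known [3, 6, 12].

**Proposition 2.1.** *Let $C$ be compact and uniformly $r$-prox-regular.*

1. *Each $z$ with $d_C(z)<r$ has a unique nearest point $P(z)\in C$, and $z-P(z)\in N_C(P(z))$. The map $P$ is Lipschitz on $\{d_C\le\delta\}$ for every $\delta<r$.*
2. *Two continuous maps into $C$ whose values are always less than $2r$ apart are homotopic, by a homotopy that is stationary where they agree.*
3. *$C$ has finitely many components. Each is path connected, uniformly $r$-prox-regular, and an absolute neighborhood retract (ANR).*
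4. *If $r=1$, $x,y\in C$ and $\|x-y\|=2\sin\alpha$ with $0\le\alpha<\pi/2$, then $d_C(\frac{x+y}2)\le1-\cos\alpha$.*

*Proof.* For (1) see [12]. Projecting segments gives (2). It also shows that distinct components are at least $2r$ apart, which together with (1) gives (3).

For (4), put $w=\frac{x+y}2$ and $\delta=d_C(w)<1$. Apply (2.1) to the normal $w-P(w)$, testing with $x$ and with $y$. Adding gives $2\delta^2\le\delta(\delta^2+\sin^2\alpha)$. Hence $\delta=0$ or $(1-\delta)^2\ge\cos^2\alpha$. □

**Definition 2.2.** An *$r$-model* is a subset of $H$ congruent to a round sphere of radius $r$ and finite dimension $n\ge1$, or to the Veronese embedding of $\mathbb RP^n$, $\mathbb CP^n$, $\mathbb HP^n$ ($n\ge2$) or $\mathbb OP^2$, scaled so that its geodesics are circles of radius $r$ (see [13]).

Two concrete cases will be used. Matrices carry the Frobenius norm.

1. The real projective $r$-model is $\mathcal V_n=\{\sqrt2\,r\,uu^{T}:u\in\mathbb R^{n+1},\ \|u\|=1\}$.
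2. The geodesics of $SO(3)\subset\mathbb R^{3\times3}$ are the curves
$$Xe^{tA}=X\big(I+\sin t\,A+(1-\cos t)A^2\big),$$
with $A$ skew and $\|A\|=\sqrt2$. They are circles of radius $\sqrt2$. By the next theorem, $SO(3)$ is the $\sqrt2$-model of $\mathbb RP^3$.

**Theorem 2.2** (Little [8], Sakamoto [13]; see also [11, §3]). *Let a compact connected smooth submanifold of a Euclidean space have positive dimension and no boundary. If all its geodesics are circles of radius $r$, then it is an $r$-model.*

Any two points of an $r$-model satisfy $y-x=r\sin t\,v+r(1-\cos t)a$, where $v$ is a unit tangent and $a$ a unit normal vector at $x$. Hence every $r$-model satisfies (2.1) and has diameter $2r$. No model is contractible. The models with Euler characteristic $\chi=0$ are the spheres and real projective spaces of odd dimension.

**Definition 2.3.** Let $\sigma,\gamma>0$ and $\beta\ge0$. A bifunction $F$ with $F(x,x)=0$ on $C$ is *admissible*, with constants $(\sigma,\gamma,\beta)$, if:

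1. $F(x,y)+F(y,x)\le-\sigma\|x-y\|^2$ for all $x,y\in C$;
2. $F(\cdot,y)$ is upper semicontinuous on $C$ for every $y\in C$;
3. for every $x\in C$, the function $f=F(x,\cdot)$ is defined and $\gamma$-Lipschitz on an open set $O\supset C$, and is $\beta$-uniformly regular there:
$$\langle\xi,y-z\rangle\le f(y)-f(z)+\beta\|y-z\|^2\qquad\forall y,z\in O,\ \forall\xi\in\partial^pf(z).$$

We call $F$ *solvable* if (GEP) has a solution for $\rho=\beta+\gamma/(2r)$, and hence for every larger $\rho$.

These are assumptions (4)–(7) of [4, Theorem 3.3]. The Lipschitz condition is imposed on a neighborhood of $C$ because it is used there to bound proximal subgradients.

**Proposition 2.3.** *If $F$ is admissible, then $\operatorname{diam}C\le2\gamma/\sigma$. Moreover, for each $x\in C$ there is $\xi_x\in H$ with*

$$\|\xi_x\|\le\gamma,\qquad\langle\xi_x,y-x\rangle\le F(x,y)+\beta\|y-x\|^2\quad\forall y\in C. \tag{2.2}$$

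*Proof.* We have $\sigma\|x-y\|^2\le-F(x,y)-F(y,x)\le2\gamma\|x-y\|$. By the density theorem for proximal subgradients [5, Chapter 1], there are $z_j\to x$ and $\xi_j\in\partial^pF(x,\cdot)(z_j)$. These satisfy $\|\xi_j\|\le\gamma$, and any weak cluster point satisfies (2.2). □

In particular, a ball compact set carrying an admissible bifunction is compact.

## 3. MAIN RESULTS

We first join any two points of a noncontractible set by a geodesic that is not short.

**Proposition 3.1.** *Let $C$ be compact, connected, uniformly $1$-prox-regular and not contractible, and let $p,q\in C$. There are $\ell\ge1$ and a $C^1$ curve $c:[0,\ell]\to C$ from $p$ to $q$ such that $\|c'\|=1$, $c'$ is $1$-Lipschitz, and for each $y\in C$*

$$\langle c''(t),y-c(t)\rangle\le\tfrac12\|y-c(t)\|^2\quad\text{for almost every }t. \tag{3.1}$$

*Proof. Step 1: an essential family of paths.* Since $C$ is a connected ANR, Whitehead's theorem gives $\pi_k(C)\ne0$ for some $k\ge1$. Let $\Omega$ be the space of continuous paths $[0,1]\to C$ from $p$ to $q$. It is homotopy equivalent to the loop space of $C$. Hence some continuous map $u\mapsto\omega_u$ from $S^{k-1}$ to $\Omega$ is not homotopic to a constant.

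Replace each $\omega_u$ by the projection of an inscribed polygon with a fixed fine mesh. By Proposition 2.1(2), this preserves the homotopy class. We may therefore assume that all $\omega_u$ are $L$-Lipschitz, with $L\ge1$.

*Step 2: critical polygons.* Fix an integer $m>4L^2$. For $\mathbf x=(x_0,\dots,x_m)$ with $x_0=p$ and $x_m=q$, let $c_{\mathbf x}$ be the polygon with $c_{\mathbf x}(i/m)=x_i$. Put

$$e_i=x_{i+1}-x_i,\qquad\nu_i=e_i-e_{i-1},\qquad E(\mathbf x)=m\sum_{i=0}^{m-1}\|e_i\|^2.$$

Let $X$ be the compact set of those $\mathbf x$ with all $x_i\in C$ and $E(\mathbf x)\le L^2$. On $X$ we have $\|e_i\|<1/2$, so $\mathbf x\mapsto P\circ c_{\mathbf x}$ maps $X$ continuously into $\Omega$. The samples $\mathbf x_u=(\omega_u(i/m))_i$ lie in $X$, and $P\circ c_{\mathbf x_u}$ is within $2L/m$ of $\omega_u$. Therefore the map $X\to\Omega$ is not homotopic to a constant.

For $0\le\tau\le1/8$, let $G_\tau(\mathbf x)$ be obtained by replacing each interior vertex $x_i$ with $P(x_i+\tau\nu_i)=x_i+h_i$. Put $h_0=h_m=0$. From $\|h_i-\tau\nu_i\|\le\|\tau\nu_i\|$ we get $2\tau\langle\nu_i,h_i\rangle\ge\|h_i\|^2$. Consequently

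$$E(G_\tau\mathbf x)-E(\mathbf x)=m\Big(-2\sum\langle\nu_i,h_i\rangle+\sum\|h_{i+1}-h_i\|^2\Big)\le-4m\sum\|h_i\|^2.$$

Thus $G=G_{1/8}$ maps $X$ into itself and is homotopic there to the identity.

Suppose that $G$ has no fixed point with $E\ge1$. By compactness, it lowers $E$ by at least a fixed positive amount on $X\cap\{E\ge1\}$. Some iterate of $G$ then maps $X$ into $\{E<1\}$. The polygons from $p$ to $q$ with $E<1$ and with vertices anywhere in $H$ form a convex set. Each has length less than $1$ and so stays within $1/2$ of $\{p,q\}$. Hence $P$ maps this convex set continuously into $\Omega$. This makes $X\to\Omega$ homotopic to a constant, a contradiction.

So for every large $m$ there is $\mathbf x\in X$ with $E(\mathbf x)\ge1$ and $\nu_i\in N_C(x_i)$ for $0<i<m$.

*Step 3: passage to the limit.* Write $s_i=\|e_i\|$. By (2.1),

$$\|\nu_i\|^2=\langle\nu_i,e_i\rangle+\langle\nu_i,-e_{i-1}\rangle\le\tfrac12\|\nu_i\|(s_i^2+s_{i-1}^2).$$

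Hence $\|\nu_i\|\le\frac12(s_i^2+s_{i-1}^2)$ and $\sum\|\nu_i\|\le L^2/m$. Some $s_i$ is at most $L/m$, so all of them are at most $(L+L^2)/m$. Again by (2.1),

$$s_i^2-s_{i-1}^2\le2\langle\nu_i,e_i\rangle\le\|\nu_i\|s_i^2,\qquad s_{i-1}^2-s_i^2\le2\langle\nu_i,-e_{i-1}\rangle\le\|\nu_i\|s_{i-1}^2.$$

Thus $|s_i^2-s_{i-1}^2|=O(m^{-4})$. The mean of the numbers $m^2s_i^2$ is $E$, so, uniformly in $i$,

$$m^2s_i^2=E+O(1/m),\qquad m^2\|\nu_i\|\le E+O(1/m).$$

Call these polygons $c_m$. They are uniformly Lipschitz, with values in the compact closed convex hull of $C$. Along a subsequence, $E\to\ell^2$ with $\ell\ge1$, and $c_m$ converges uniformly to a path $c$ in $C$. The jump of $c_m'$ at $i/m$ is $m\nu_i$, so

$$\|c_m'(t)-c_m'(t')\|\le(\ell^2+o(1))(|t-t'|+1/m).$$

Comparing $c_m'$ with difference quotients of $c_m$ shows that $c_m'$ converges uniformly too. Hence $c$ is $C^1$, $\|c'\|=\ell$, and $c'$ is $\ell^2$-Lipschitz.

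Fix $y\in C$. The function $\langle c_m',y-c_m\rangle$ has derivative $-\|c_m'\|^2$ between the nodes. By (2.1), its jump at $i/m$ is at most $\frac{\ell^2+o(1)}{2m}\|y-x_i\|^2$. In the limit, for $t_1<t_2$,

$$\int_{t_1}^{t_2}\langle c'',y-c\rangle=\Big[\langle c',y-c\rangle\Big]_{t_1}^{t_2}+\int_{t_1}^{t_2}\|c'\|^2\le\frac{\ell^2}2\int_{t_1}^{t_2}\|y-c\|^2.$$

Reparametrizing by arc length gives (3.1). □

For $r=1$, a *great circle* of $C$ will mean a circle of radius $1$ contained in $C$ whose center $o$ satisfies $d_C(o)=1$.

**Proposition 3.2.** *Under the assumptions of Proposition 3.1, suppose that $\operatorname{diam}C\le2$ and $\|p-q\|\le1/2$. Then $p$ and $q$ lie on a great circle of $C$.*

*Proof.* Let $c$ be given by Proposition 3.1. We use the argument of Schur's bow lemma. Since $c'$ is a $1$-Lipschitz curve on the unit sphere,

$$\langle c'(t),c'(t_0)\rangle\ge\cos(t-t_0)\qquad\text{for }|t-t_0|\le\pi. \tag{3.2}$$

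If $\ell\le\pi$, integrating with $t_0=\ell/2$ gives $\|p-q\|\ge2\sin(\ell/2)>1/2$. Hence $\ell>\pi$.

Let $t_0\in[\pi/2,\ell-\pi/2]$ and $v=c'(t_0)$. The diameter bound and (3.2) give

$$2\ge\langle c(t_0+\pi/2)-c(t_0-\pi/2),v\rangle\ge2.$$

So (3.2) is an equality for $|t-t_0|\le\pi/2$. On each side of $t_0$, the curve $c'$ is therefore a shortest arc of the unit sphere:

$$c'(t_0\pm h)=\cos h\,v+\sin h\,a_\pm\qquad(0\le h\le\pi/2),$$

with unit vectors $a_\pm\perp v$. The chord above equals $2v+a_++a_-$ and has length at most $2$, so $a_-=-a_+$. Thus every subarc of $c$ of length $\pi$ is half of a unit circle. These subarcs overlap, so $c$ runs along a single unit circle $\Gamma$.

Let $o$ be the center of $\Gamma$. Then $c''=o-c$, and (3.1) becomes $\|y-o\|\ge1$ for all $y\in C$.

It remains to show that $\Gamma\subset C$. Otherwise, a component of $\Gamma\setminus C$ is an open arc of length $2\alpha<\pi$ with endpoints in $C$. Let $w$ be the midpoint of its chord. By Proposition 2.1(4),

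$$1\le\|P(w)-o\|\le\|P(w)-w\|+\|w-o\|\le(1-\cos\alpha)+\cos\alpha.$$

Equality forces $P(w)$ to be the midpoint of the arc, which is not in $C$. This is a contradiction. □

**Theorem 3.3.** *Let $C\subset H$ be compact, connected and uniformly $r$-prox-regular, with $\operatorname{diam}C\le2r$. Then $C$ is contractible or is an $r$-model.*

*Proof.* Scale so that $r=1$, and assume that $C$ is not contractible. Let $\mathcal G$ be the set of triples $(p,v,a)$, with $v,a$ orthonormal, for which

$$c_{p,v,a}(t)=p+\sin t\,v+(1-\cos t)a$$

is a great circle of $C$. This set is closed, and $p\in C$, $2v\in C-C$, $2a\in C-C$. Hence $\mathcal G$ is compact. It is also invariant under $v\mapsto-v$.

Fix $p\in C$ and put
$$T_p=\{tv:\ t\in\mathbb R,\ (p,v,a)\in\mathcal G\text{ for some }a\}.$$
This is a closed cone, and it is nonzero by Proposition 3.2. We will show that $C$ is smooth near $p$, with tangent space $T_p$.

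*Step 1: two properties of $T_p$.* If $(p,v,a)$ and $(p,v',a')$ belong to $\mathcal G$, the distance from $c_{p,v',a'}(t)$ to the center $p+a$ is smallest at $t=0$. Hence

$$a\perp T_p\qquad\text{whenever }(p,v,a)\in\mathcal G. \tag{3.3}$$

Next, let $x\ne y$ be points of $C$ with $\|x-y\|\le1/2$. Take a great circle through them, and let $z$ be the midpoint of the shorter arc. This gives $(z,v,a)\in\mathcal G$ and $h\in(0,\pi/2)$ such that

$$x-y=2\sin h\,v,\qquad x+y-2z=2(1-\cos h)\,a. \tag{3.4}$$

If $x,y\to p$, then $z\to p$. By compactness of $\mathcal G$, every limit of $(x-y)/\|x-y\|$ therefore lies in $T_p$.

*Step 2: the direction determines the circle.* Suppose that $(p,v,a),(p,v,a')\in\mathcal G$ with $a\ne a'$. Apply Step 1 to $x=c_{p,v,a}(t)$ and $y=c_{p,v,a'}(t)$ as $t\to0$. It gives $a-a'\in T_p$, contrary to (3.3).

We may thus define $B:T_p\to T_p^\perp$ by $B(tv)=t^2a$ for $(p,v,a)\in\mathcal G$. This map is continuous, because its graph over the unit vectors is compact. Put

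$$\Phi(w)=p+\frac{\sin\|w\|}{\|w\|}\,w+\frac{1-\cos\|w\|}{\|w\|^2}\,B(w),\qquad w\in T_p,$$

with $\Phi(0)=p$. Then $\Phi(T_p)\subset C$, and $\|\Phi(w)-p\|=2\sin(\|w\|/2)$ for $\|w\|\le\pi$. By Proposition 3.2, for all small $\delta>0$,

$$\Phi(\{w\in T_p:\|w\|<\delta\})=\{x\in C:\|x-p\|<2\sin(\delta/2)\}. \tag{3.5}$$

*Step 3: $T_p$ is linear and $B$ is quadratic.* Let $u\ne w$ belong to $T_p$. Apply (3.4) to $x_t=\Phi(tu)$ and $y_t=\Phi(tw)$ as $t\downarrow0$, obtaining $z_t,v_t,a_t,h_t$. Since $x_t-y_t=t(u-w)+O(t^2)$, we have

$$\frac{h_t}t\to\frac{\|u-w\|}2,\qquad v_t\to\frac{u-w}{\|u-w\|}.$$

By Step 1, $u-w\in T_p$. So $T_p$ is a linear space. Its unit sphere is compact, and hence its dimension is finite.

Compactness of $\mathcal G$ and Step 2 give $a_t\to B(u-w)/\|u-w\|^2$. Therefore

$$x_t+y_t-2z_t=\frac{t^2}4B(u-w)+o(t^2). \tag{3.6}$$

In particular, $z_t=p+\frac t2(u+w)+O(t^2)$. By (3.5) we can write $z_t=\Phi(w_t)$ with $w_t=O(t)$, and then $w_t/t\to\frac12(u+w)$.

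Let $Q$ be the orthogonal projection onto $T_p^\perp$. Up to errors $o(t^2)$, the vectors $Q(x_t-p)$, $Q(y_t-p)$ and $Q(z_t-p)$ are respectively

$$\frac{t^2}2B(u),\qquad\frac{t^2}2B(w),\qquad\frac{t^2}8B(u+w).$$

Applying $Q$ to (3.6) yields

$$B(u+w)+B(u-w)=2B(u)+2B(w).$$

This also holds for $u=w$, by homogeneity. By the Jordan–von Neumann argument, a continuous map satisfying the parallelogram law is the quadratic map of a symmetric bilinear map.

*Step 4: conclusion.* It follows that $\Phi$ is smooth and takes values in a finite-dimensional affine subspace. Its derivative at $0$ is the inclusion of $T_p$. By (3.5), $C$ is near $p$ a smooth embedded submanifold without boundary, with tangent space $T_p$. Finitely many such neighborhoods cover $C$, so $C$ lies in a finite-dimensional subspace.

By (3.3), applied at each of its points, a great circle has normal acceleration and is thus a geodesic. Every unit tangent vector is tangent to a great circle. So all geodesics of $C$ are unit circles, and Theorem 2.2 applies. □

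We return to (GEP). Call a map $V:C\to H$ *nowhere normal* if $V(x)\notin N_C(x)$ for all $x\in C$. The next proof adapts the usual partition of unity proof of Ky Fan's inequality.

**Proposition 3.4.** *Let $C$ be compact and uniformly $r$-prox-regular. If some admissible $F$ is not solvable, then $C$ has a Lipschitz nowhere normal field, and every component of $C$ has Euler characteristic $0$.*

*Proof.* Put $\rho=\beta+\gamma/(2r)$. The sets
$$U_y=\{x\in C:F(x,y)+\rho\|y-x\|^2<0\},\qquad y\in C,$$
form an open cover of $C$. Take a finite subcover $U_{y_i}$ and a subordinate Lipschitz partition of unity $\psi_i$. Define

$$V(x)=\sum\psi_i(x)(y_i-x),\qquad S(x)=\sum\psi_i(x)\|y_i-x\|^2.$$

By (2.2), $\langle\xi_x,V(x)\rangle<-\frac\gamma{2r}S(x)$, and so $\|V(x)\|>S(x)/(2r)$. If $V(x)$ were normal, (2.1) would give $\|V(x)\|^2\le\|V(x)\|S(x)/(2r)$. Hence $V$ is nowhere normal.

For small $t>0$, the map $x\mapsto P(x+tV(x))$ is homotopic to the identity and has no fixed point. The Lefschetz theorem for compact ANRs [7] gives $\chi=0$ on every component. □

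**Proposition 3.5.** *Let $C$ have finite diameter $D$ and a Lipschitz nowhere normal field $V$. Let $\sigma>0$ and $\gamma>\sigma D/2$. There are $b,\eta>0$ such that, for all small $\varepsilon>0$, the bifunction*

$$F(x,y)=-\varepsilon\langle V(x),y-x\rangle-b\Big(\sqrt{\|y-x\|^2+\eta^2}-\eta\Big) \tag{3.7}$$

*is admissible with constants $(\sigma,\gamma,b/(2\eta))$, and (GEP) has no solution for any $\rho\ge0$.*

*Proof.* Choose $b\in(\sigma D/2,\gamma)$, and then $\eta$ with $2b/(D+2\eta)>\sigma$. Let $K$ bound both $\|V\|$ and the Lipschitz constant of $V$. For $0\le t\le D$ we have $\sqrt{t^2+\eta^2}-\eta\ge t^2/(D+2\eta)$. Hence, on $C$,

$$F(x,y)+F(y,x)\le\Big(\varepsilon K-\frac{2b}{D+2\eta}\Big)\|x-y\|^2.$$

On all of $H$, the function $F(x,\cdot)$ is smooth and $(b+\varepsilon K)$-Lipschitz, with Hessian at least $-(b/\eta)I$. Since $F$ is continuous, it is admissible for small $\varepsilon$.

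A solution $x$ of (GEP) would satisfy $\varepsilon\langle V(x),y-x\rangle\le\rho\|y-x\|^2$ for all $y\in C$. This would put $V(x)$ in $N_C(x)$. □

**Example 3.6.** Let $C=SO(3)$, $r=\sqrt2$ and $\gamma>\sigma r$. Fix a skew matrix $A$ with $\|A\|=\sqrt2$, and use the tangent field $V(X)=XA$ in (3.7). Then (GEP) has no solution for any $\rho$.

Nevertheless, (GSP) can be run forever. Given $M,\lambda>0$, decrease $\varepsilon$ so that $\varepsilon\le\min\{1/\lambda,M/2\}$. Put $\theta=\arcsin(\lambda\varepsilon)$ and $X_k=X_0e^{k\theta A}$, with any $X_0\in C$. Then

$$\frac{X_k-X_{k+1}}\lambda=-\varepsilon X_{k+1}A+\frac{1-\cos\theta}\lambda X_{k+1}A^2.$$

The first term is the gradient of $F(X_{k+1},\cdot)$ at $X_{k+1}$. The second is normal, because $A^2$ is symmetric. Also
$$\|X_{k+1}-X_k\|=2\sqrt2\sin(\theta/2)\le2\sin\theta\le M\lambda.$$
Thus $\{X_k\}$ is a bounded sequence generated by (GSP) with $\lambda_k=\lambda$.

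To state the main theorem, define the *solvability threshold* of $C$ by

$$\kappa(C)=\inf\{\gamma/\sigma:\ \text{some admissible }F\text{ with constants }(\sigma,\gamma,\beta)\text{ is not solvable}\}.$$

Here $\beta$ is unrestricted and $\inf\emptyset=\infty$.

**Theorem 3.7.** *Let $C$ be a compact uniformly $r$-prox-regular subset of $H$.*

1. *Every admissible $F$ with $\gamma\le\sigma r$ is solvable. In particular, $\kappa(C)\ge r$.*
2. *Either $\kappa(C)=\infty$ or $\kappa(C)=\frac12\operatorname{diam}C$. Whenever $\gamma/\sigma>\kappa(C)$, there is an admissible $F$ with constants $\sigma,\gamma$ and some $\beta$ for which (GEP) has no solution for any $\rho$.*
3. *$\kappa(C)=r$ if and only if $\operatorname{diam}C=2r$ and every component of $C$ is an odd-dimensional round sphere of radius $r$ or is congruent to $\mathcal V_n$ with $n$ odd.*
4. *For each $d$ there is $\varepsilon_d>0$ with the following property. If $H=\mathbb R^d$ and $\kappa(C)<(1+\varepsilon_d)r$, then every component of $C$ is homotopy equivalent to a sphere or real projective space of odd dimension.*

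*Proof.* (1) By Proposition 2.3, $\operatorname{diam}C\le2\gamma/\sigma\le2r$. Suppose that $F$ is not solvable. By Proposition 3.4 no component is contractible, so by Theorem 3.3 every component is an $r$-model. Hence $\gamma=\sigma r$, and there are $x,x^*\in C$ with $\|x-x^*\|=2r$.

Both $F(x,x^*)$ and $F(x^*,x)$ are at least $-2\gamma r$, while their sum is at most $-4\sigma r^2=-4\gamma r$. Thus $F(x,x^*)=-2\gamma r$, and

$$F(x,y)\le F(x,x^*)+\gamma\|y-x^*\|\le0\qquad\forall y\in C.$$

By (2.2), $\xi_x\in N_C(x)$. Since $C$ is a smooth manifold without boundary near $x$, also $-\xi_x\in N_C(x)$. Now (2.1) and (2.2) give

$$F(x,y)\ge\langle\xi_x,y-x\rangle-\beta\|y-x\|^2\ge-\Big(\beta+\frac\gamma{2r}\Big)\|y-x\|^2\qquad\forall y\in C.$$

So $F$ is solvable, a contradiction.

(2) Proposition 2.3 gives $\kappa(C)\ge\frac12\operatorname{diam}C$. If $\kappa(C)<\infty$, Proposition 3.4 supplies a Lipschitz nowhere normal field. Proposition 3.5 then gives the reverse inequality and the stated examples.

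(3) Suppose that $\kappa(C)=r$. Then $\operatorname{diam}C=2r$ by (2). By Proposition 3.4 and Theorem 3.3, every component is an $r$-model with $\chi=0$. These are the listed sets.

Conversely, let $n$ be odd and let $J$ be a skew orthogonal matrix of order $n+1$. The field $x\mapsto Jx$ on a sphere centered at $0\in\mathbb R^{n+1}$ is tangent and never zero. The same holds for $X\mapsto JX-XJ$ on $\mathcal V_n$. Using such a field on each component, Proposition 3.5 gives $\kappa(C)\le r$. Equality follows from (1).

(4) Scale so that $r=1$, and suppose that the claim fails. By (2) and Proposition 3.4, there are compact connected uniformly $1$-prox-regular sets $C_j\subset\mathbb R^d$ with $\chi(C_j)=0$ and $\operatorname{diam}C_j\le2+1/j$, none of which has a listed homotopy type.

After translating and passing to a subsequence, $C_j$ converges in the Hausdorff metric to a compact connected set $C_\infty$ of diameter at most $2$. A lower bound on the reach passes to such limits [6, 4.13–4.14], so $C_\infty$ is uniformly $1$-prox-regular. Once the Hausdorff distance is below $1/2$, the nearest point maps between $C_j$ and $C_\infty$ are homotopy inverses, by Proposition 2.1(2).

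Thus $\chi(C_\infty)=0$. By Theorem 3.3, $C_\infty$ is a sphere or real projective space of odd dimension. This contradicts the choice of $C_j$. □

**Remark 3.8.**

1. Condition (1.1) implies $\gamma<\sigma r$ and $\rho>\beta+\gamma/(2r)$. So the assumption in [4, Theorem 3.3] that a solution exists is redundant. It also implies $\operatorname{diam}C<2r$, so $C$ is connected and contractible. In particular, that theorem covers none of the disconnected sets given as examples in [4].

2. The equivalence between boundedness of the iterates and existence of a solution, stated in [4, Remark 3.4], extends to $\gamma\le\sigma r$ and $\rho\ge\beta+\gamma/(2r)$, where both always hold. By Example 3.6, it fails for every larger ratio $\gamma/(\sigma r)$ if $\beta$ is unrestricted. Our threshold concerns existence. We do not claim that (GSP) converges under the sole condition $\gamma\le\sigma r$.

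3. The projective examples require $\beta>0$. The $n+1$ diagonal matrices $x_i$ in $\mathcal V_n$ lie at distance $R=r\sqrt{2n/(n+1)}$ from their centroid. By (2.2),
$$\langle\xi_{x_i}-\xi_{x_j},x_i-x_j\rangle\ge(\sigma-2\beta)\|x_i-x_j\|^2.$$
Summing over $i,j$ gives $\gamma\ge(\sigma-2\beta)R$. For instance, every admissible variational inequality on $SO(3)$ has $\gamma\ge\sqrt{3/2}\,\sigma r$.

4. Compactness cannot be dropped from Theorem 3.7(1). The unit ball of $\ell^2$ is uniformly $r$-prox-regular for every $r$. The Kakutani-type map $g(x)=(1-\|x\|,x_1,x_2,\dots)$ is a Lipschitz self-map of this ball without fixed points. Hence $g(x)-x$ is nowhere normal, and Proposition 3.5 applies whenever $\gamma>\sigma$.

5. The proof gives no explicit value of $\varepsilon_d$, and we do not know whether it can be chosen independent of $d$.
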